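# The Exact Regret–Prediction Frontier for Linear Quadratic Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns an unknown linear system while running it is often also asked to forecast it. Wang and Janson (2021) computed the prediction error of one such controller. With $n$ states, $d$ inputs, noise variance $\sigma^2$ and cumulative regret of order $T^\gamma$, their limit law corresponds to a cumulative squared error of $n\sigma^2(n+\gamma d)\log T$. We determine how far this constant can be lowered by any controller and any predictor. For $d\le n$ and almost every system, the best expected error is
$$n\sigma^2\left(n+d\,\frac{2\gamma-1}{\log\frac{\gamma}{1-\gamma}}+o(1)\right)\log T .$$
Their constant is therefore optimal at $\gamma=1/2$ and at no larger exponent. Along individual trajectories we find a threshold in the dimension. With one or two inputs, no controller with vanishing average regret can stay below their best constant $n+d/2$, however slowly it learns. With three or more inputs the best such constant is exactly $n+1$.

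## 1 Introduction

### 1.1 Problem statement

Safety checks and change detectors for a learning controller depend on forecasts of the next state. The controller affects how hard these forecasts are, since every new input direction it tries has effects that must be learned. We ask how predictable a system can remain while its controller learns to act optimally.

We work in the setting of linear quadratic adaptive control (LQAC):
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t=\theta z_t+\varepsilon_t,\qquad \theta=[A,B],\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}.$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, $x_0$ is fixed, the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2I_n)$, and $\theta$ is unknown. An *algorithm* $U$ computes $u_t$ from $x_0,\dots,x_t$ and an independent random seed. It is not given a horizon. For known positive definite $Q$ and $R$, its average cost and average regret are
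$$\mathcal J(U,T)=\frac1T\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t),\qquad \mathcal R(U,T)=\mathcal J(U,T)-\mathcal J(U^*,T),$$
where $U^*$ is the optimal controller for $\theta$, run on the same noise.

On a given system, $U$ is *self-optimizing* if $\limsup\mathcal R(U,T)\le0$ almost surely. It has *regret exponent* $\gamma\in[1/2,1)$ if $T\mathcal R(U,T)\le T^{\gamma+o(1)}$, either almost surely or in expectation.

A *predictor* computes a forecast $\hat y_t$ of $x_{t+1}$ from the same information, which includes $u_t$. Define
$$\mathcal E_T=\sum_{t=0}^{T-1}\|\hat y_t-\theta z_t\|^2,\qquad \Pi_T=\frac{\mathcal E_T}{n\sigma^2\log T}-n .$$
Under a fixed stabilizing gain, least squares has $\mathcal E_T\sim n^2\sigma^2\log T$. Thus $\Pi_T$ is the effective number of regressors that adaptation adds.

Wang and Janson (2021, Theorem 4) give the limit law of $\sqrt t(\hat y_t-\theta z_t)$ for noisy certainty equivalent control with regret exponent $\gamma$ (their $\beta$). That law has second moment $n\sigma^2(n+\gamma d)$, which corresponds to $\Pi_T\to\gamma d$. They conclude that $\gamma=1/2$ predicts best within their family. It remains open whether another algorithm can do better, perhaps by accepting more regret.

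### 1.2 Our contribution

Let
$$\Lambda(\gamma)=\frac{2\gamma-1}{\log(\gamma/(1-\gamma))},\qquad \Lambda(1/2)=1/2,$$
be the logarithmic mean of $\gamma$ and $1-\gamma$. For each row below we prove a lower bound over all algorithms and predictors, and we construct an algorithm that attains it.

| Requirement | Criterion | Smallest possible value |
|---|---|---|
| Regret exponent $\gamma$, with $d\le n$ | $\limsup\mathbb E\Pi_T$ | $d\Lambda(\gamma)$ |
| Regret exponent $\gamma$ | $\liminf\Pi_T$, a.s. | $(1-\gamma)d$ |
| Self-optimizing | $\limsup\Pi_T$, a.s. | $\min(d,2)/2$ |

**The exact frontier.** Regret $T^\gamma$ requires only about $T^{1-\gamma}$ units of excitation, which suggests the value $(1-\gamma)d$. This value can be reached but, for $\gamma>1/2$ and $d\le n$, not maintained. Correcting a gain by $\delta$ at time $t$ is itself an experiment, worth $t\delta^2$ units. An algorithm that explores little must later make large corrections. The logarithmic mean is the best balance between these effects.

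**A threshold at three inputs.** The same mechanism constrains every self-optimizing algorithm, with no assumption on its rate. The cost of corrections can, however, be paid one input at a time. This beats $d/2$ exactly when $d\ge3$.

### 1.3 Related work

The closest result is the prediction law of Wang and Janson (2021). It concerns one family of algorithms and comes with no lower bound.

The link between prediction error and the log-determinant of the Gram matrix is classical. Wei (1987) proved it for least squares. Lower bounds valid for almost every parameter are due to Rissanen (1984), Dawid (1984) and Ploberger and Phillips (2003). Our Lemmas 3 and 5 are versions of these results. That work takes the regressors as given, whereas we minimize the log-determinant over controllers.

Polderman (1986) showed that optimal adaptive LQ control requires identifying the system. Simchowitz and Foster (2020) proved the $\sqrt T$ regret lower bound by perturbing $\theta$ in directions invisible under the optimal gain. We use their perturbations, and Theorem 1(a) is a pathwise form of their argument. To our knowledge, Theorem 1(b,c) and the sharp trade-offs above are new. Section 4 reviews other related work.

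### 1.4 Preliminaries

For stabilizable $\theta$, the optimal controller is $u_t=Kx_t$. Let $P\succ0$ solve the discrete algebraic Riccati equation, and put $L=A+BK$ and $W=R+B^\top PB$. Then $L$ is stable and
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{1}$$
The stabilizable systems form an open set on which $P$ and $K$ are smooth (Delchamps, 1984).

"Almost every system" refers to Lebesgue measure on this set. Some exceptions are unavoidable, because an algorithm and predictor that guess $\theta$ correctly have zero regret and zero error. Only our upper bounds use the following assumption.

**Assumption 1.** The algorithm is given a gain $K_0$ with $A+BK_0$ stable, and a constant $C_K>\|K\|$.

## 2 Algorithm

Define the regularized Gram matrix and least-squares estimate
$$V_t=I+\sum_{r<t}z_rz_r^\top,\qquad \hat\theta_t=\Big(\sum_{r<t}x_{r+1}z_r^\top\Big)V_t^{-1}.$$

**Algorithm 1 (Scheduled noisy certainty equivalent control).** The inputs are $K_0$, $C_K$, variances $\nu_t\in(0,1]$, and a set of update times for each row of the gain. Let $w_t$ be i.i.d. $\mathcal N(0,I_d)$. Set $F_0=K_0$, $u_0=K_0x_0+w_0$ and $\hat y_0=0$. For $t=1,2,\dots$:

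1. Let $\tilde K_t=K(\hat\theta_{t-1})$ if this gain exists and has norm at most $C_K$. Otherwise let $\tilde K_t=K_0$.
2. Obtain $F_t$ from $F_{t-1}$ by replacing each row scheduled for time $t$ with the same row of $\tilde K_t$.
3. Let $\hat K_t=K_0$ if $\|x_r\|>\log(r+2)$ for some $r\in[t/2,t]$. Otherwise let $\hat K_t=F_t$.
4. Apply $u_t=\hat K_tx_t+\eta_t$ with $\eta_t=\sqrt{\nu_t}\,w_t$, and predict $\hat y_t=\hat\theta_tz_t$.

We use three schedules.

- **Stepwise.** Update every row at every step, with $\nu_t=t^{\gamma-1}$.
- **Sparse** ($\gamma>1/2$). Let $q=\gamma/(1-\gamma)$ and draw $\xi$ uniformly from $[0,1)$. Update every row at the times $t_k=\lceil\exp(q^{k+\xi})\rceil$, $k\ge0$. Take $\nu_t=t^{\gamma-1}$ on the intervals $[t_k/4,t_k)$ and $\nu_t=t^{-\gamma}$ elsewhere.
- **Rowwise.** At time $t_k=2^{k!}$, $k\ge1$, update only the row congruent to $k$ modulo $d$. Take $\nu_t=\min\{1,\log^3(t+2)/t\}$.

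The stepwise schedule is the controller of Wang and Janson, apart from the regularization, constant and logarithmic factors in $\nu_t$, and the dwell time in line 3. Lu and Mo (2023) noted that the original safety check permits destabilizing switches, and we follow them in adding a dwell time. Our proofs do not rely on the theorems of Wang and Janson.

## 3 Theoretical results

All of our lower bounds come from one result about the Gram matrix. Let $S_T=I+\sum_{t<T}x_tx_t^\top$ be the state block of $V_T$, and let $G_T$ be its Schur complement, so that $\det V_T=\det S_T\det G_T$. The $d\times d$ matrix $G_T$ measures the variation in the inputs that no single linear feedback explains.

**Theorem 1.** *Fix any algorithm. For almost every system, the following hold almost surely.*

*(a) If the algorithm has regret exponent $\gamma$, then $\lambda_{\min}(G_T)\ge T^{1-\gamma-o(1)}$.*

*(b) If it has regret exponent $\gamma$ and $d\le n$, then*
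$$\liminf_{m\to\infty}\frac1{\log m}\sum_{k=1}^m\frac1k\cdot\frac{\log\det G_{2^k}}{\log 2^k}\ge d\Lambda(\gamma).$$

*(c) If it is self-optimizing, then $\lambda_{\min}(G_T)\lambda_{\max}(G_T)\ge T^{1-o(1)}$ along an infinite sequence of powers of two.*

Appendix B gives the proof. Part (b) is the hardest, because the eigenvectors of $G_T$ can rotate and bounds in fixed directions do not bound the determinant from below. We handle this with a deterministic inequality for increasing matrix sequences (Proposition 1).

### 3.1 Expected prediction error

**Theorem 2.** *Let $\gamma\in[1/2,1)$, and suppose that $d\le n$ or $\gamma=1/2$.*

*(i) Fix any algorithm and predictor. For almost every system on which the algorithm has regret exponent $\gamma$,*
$$\limsup_{T\to\infty}\mathbb E\Pi_T\ge d\Lambda(\gamma).$$

*(ii) Run Algorithm 1 with the sparse schedule, or the stepwise schedule if $\gamma=1/2$. On every system satisfying Assumption 1, it has regret exponent $\gamma$ both almost surely and in expectation, and $\limsup\mathbb E\Pi_T\le d\Lambda(\gamma)$.*

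Appendix C gives the proof. It also shows that the stepwise schedule has $\Pi_T\to\gamma d$ almost surely, for almost every system satisfying Assumption 1. This agrees with the law of Wang and Janson. Their value increases with $\gamma$, while the optimal value decreases.

**Remark 1 (Predictability is expensive).** Near the optimal regret rate,
$$\Lambda(\gamma)=\tfrac12-\tfrac23(\gamma-\tfrac12)^2+O\big((\gamma-\tfrac12)^4\big),$$
so extra regret buys nothing to first order. Halving $d/2$ requires $\gamma>0.97$.

**Remark 2 (More inputs than states).** Some restriction on $d$ is necessary. For fixed $n$ and $\gamma>1/2$, Appendix C.3 gives an algorithm that beats $d\Lambda(\gamma)$ when $d$ is large.

### 3.2 Prediction error along a trajectory

**Theorem 3.** *Let $n$ and $d$ be arbitrary, and fix any algorithm and predictor. For almost every system, the following hold almost surely.*

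*(i) If the algorithm has regret exponent $\gamma$, then $\liminf\Pi_T\ge(1-\gamma)d$.*

*(ii) If it is self-optimizing, then $\limsup\Pi_T\ge\min(d,2)/2$.*

*Both bounds are attained under Assumption 1. The algorithm of Theorem 2(ii) has $\liminf\Pi_T\le(1-\gamma)d$ almost surely. The stepwise schedule with $\gamma=1/2$ and the rowwise schedule are self-optimizing, and almost surely have $\limsup\Pi_T\le d/2$ and $\limsup\Pi_T\le1$, respectively.*

The proof is also in Appendix C. At $\gamma=1/2$, part (i) shows that no rate-optimal algorithm improves on $d/2$, even along a subsequence. For $d\le2$, part (ii) shows that no sacrifice in the regret rate yields a lasting improvement.

## 4 Detailed review of related work

**Regret.** Certainty equivalence with added noise attains the square-root rate (Mania et al., 2019; Simchowitz and Foster, 2020). Ziemann and Sandberg (2021) and Liu (2026) study which structured families force this rate. Gradina (2026) finds a sharp regret constant in a scalar repeated-decision model. These results concern control cost, not prediction error.

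**Regret versus estimation.** Dean et al. (2018) and Wagenmaker et al. (2021) study how low regret limits the accuracy of identification. Excitation helps that goal. For prediction along the controlled trajectory it is a cost, so the trade-off is of a different kind.

**Logarithm laws and schedules.** Guo (1995) proves exact logarithmic laws for self-tuning regulators, whose cost does not penalize the input. Geometric schedules with a random offset come from search theory (Beck and Newman, 1970). Our sparse schedule applies that idea to $\log t$.

## 5 Discussion

The constant found by Wang and Janson at the optimal regret rate is a limit for all rate-optimal algorithms. It is one end of a frontier given by the logarithmic mean. Two questions remain open.

1. **The pathwise frontier.** For $d\ge3$ and $1/2<\gamma<1$, we do not know the smallest almost sure value of $\limsup\Pi_T$. When $d\le n$, our proofs place it between $\max\{1,d\Lambda(\gamma)\}$ and $d/2$.
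2. **Systems with $d>n$.** A gain correction then excites at most $n$ input directions. By Remark 2 the expected frontier can change, and we do not know its form.

## A Preliminaries

Positive constants $c,C$ may change from line to line. In almost sure statements they may depend on the trajectory. The notation $\tilde O$ hides powers of $\log T$. We use two published inequalities.

**(F1)** (Lai and Wei, 1982, Lemma 2(iii).) Let $\epsilon_t$ be martingale differences with bounded conditional variances, let $a_t$ be predictable, and put $\alpha_T=\sum_{t<T}a_t^2$. Then $\sum_{t<T}a_t\epsilon_t=O(1+\alpha_T^{1/2}\log(2+\alpha_T))$ almost surely.

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) For each coordinate $i$, with probability at least $1-\delta$,
$$\Big\|V_t^{-1/2}\sum_{r<t}z_r\varepsilon_{r,i}\Big\|^2\le\sigma^2\log\det V_t+2\sigma^2\log(1/\delta).$$

**The empirical gain.** Let $\bar K_T=(\sum_{t<T}u_tx_t^\top)S_T^{-1}$. For any $F\in\mathbb R^{d\times n}$, expanding $[-F,I]V_T[-F,I]^\top$ in two ways gives
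$$G_T+(F-\bar K_T)S_T(F-\bar K_T)^\top=I+FF^\top+\sum_{t<T}(u_t-Fx_t)(u_t-Fx_t)^\top.\tag{2}$$
In particular $G_T\succeq I$. The right side increases with $T$, so taking $F=\bar K_{T'}$ with $T'\ge T$ gives
$$G_T+(\bar K_{T'}-\bar K_T)S_T(\bar K_{T'}-\bar K_T)^\top\preceq G_{T'}.\tag{3}$$
This is the precise sense in which a correction is an experiment.

**Regret.** Put $v_t=u_t-Kx_t$ and $D_T=\sum_{t<T}\|v_t\|^2$. By (1), the cost at time $t$ equals
$$v_t^\top Wv_t+x_t^\top Px_t-x_{t+1}^\top Px_{t+1}+2\varepsilon_t^\top P\theta z_t+\varepsilon_t^\top P\varepsilon_t .$$
Sum this for $U$ and for $U^*$, and apply (F1). Whenever $\sum_{t\le T}\|z_t\|^2=\tilde O(T)$, we obtain
$$T\mathcal R(U,T)=\sum_{t=1}^Tv_t^\top Wv_t-x_{T+1}^\top Px_{T+1}+\tilde O(\sqrt T)\quad\text{a.s.}\tag{4}$$
If the costs are integrable, (4) also holds in expectation, with remainder $O(1)$.

**The Bayesian model.** Draw the entries of $\theta$ independently from $\mathcal N(0,\sigma^2)$, and let $\mathcal F_T$ be generated by the seed and $x_0,\dots,x_T$. For any algorithm, the rows of $\theta$ are independent Gaussians given $\mathcal F_T$. Their means are the rows of $\hat\theta_T$ and their covariance is $\sigma^2V_T^{-1}$. By Fubini's theorem, an almost sure statement in this model holds almost surely for almost every system. We write
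$$\chi_T=\operatorname{Tr}\big[(\hat\theta_T-\theta)V_T(\hat\theta_T-\theta)^\top\big].$$

## B The proof of Theorem 1

The proof has three ingredients, which are proved in Appendices D and E. First, low regret forces $\bar K_T$ toward $K$.

**Lemma 1.** *Suppose the algorithm is self-optimizing or has regret exponent $\gamma$. Then almost surely $S_T/T$ has a positive definite limit, $\bar K_T\to K$, and $\|G_T\|=o(T)$. In the second case, almost surely*
$$\|G_T\|+T\|\bar K_T-K\|^2\le T^{\gamma+o(1)}.$$

Second, $\bar K_T$ cannot be closer to $K$ than the data permit. Write $X_k=G_{2^k}$ and $E_k=\bar K_{2^k}-K$.

**Lemma 2.** *For almost every system, almost surely on the event $\bar K_T\to K$, the following hold for all large $k$.*

*(i) $\|E_k\|^2\lambda_{\min}(X_k)\ge k^{-2d-3}$.*

*(ii) If $d\le n$, then $\|y^\top E_k\|^2\,y^\top X_ky\ge k^{-2d-3}$ for all unit vectors $y$ simultaneously.*

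The third ingredient is deterministic.

**Proposition 1.** *Let $\gamma\in[1/2,1)$, and let $I\preceq X_0\preceq X_1\preceq\cdots$ be symmetric $d\times d$ matrices with*
$$\|X_k\|\le2^{\gamma k+o(k)},\qquad \sum_{j\ge k}2^{-j}X_j\succeq2^{-k/2-o(k)}I.$$
*Then $\liminf_{m\to\infty}(\log m)^{-1}\sum_{k=1}^mk^{-2}\log_2\det X_k\ge d\Lambda(\gamma)$.*

**Part (a).** Lemma 1 gives $\|E_k\|^2\le2^{(\gamma-1)k+o(k)}$. Lemma 2(i) then gives the claim at powers of two, and monotonicity of $G_T$ extends it to all $T$.

**Part (b).** Lemma 1 gives the first hypothesis of Proposition 1. For the second, fix a unit vector $y$ and let $\mu=\sum_{j\ge k}2^{-j}y^\top X_jy$. Then $\mu\ge2^{-k}y^\top X_ky\ge2^{-k}$. By (3) and Lemma 1, for $j>k$,
$$\|y^\top(E_j-E_{j-1})\|^2\le C2^{-j}y^\top X_jy\le C\mu .$$
Fix an integer $b>1/(1-\gamma)$. For large $k$ we have $\|E_{bk}\|^2\le2^{-k}\le\mu$. Summing the increments between $k$ and $bk$ gives $\|y^\top E_k\|^2\le Ck^2\mu$. Lemma 2(ii) now yields
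$$k^{-2d-3}\le Ck^2\mu\cdot2^k\mu .$$
Hence $\mu\ge2^{-k/2-o(k)}$ uniformly in $y$, and Proposition 1 applies.

**Part (c).** The norms $\|E_k\|$ tend to zero, and they are eventually positive by Lemma 2(i). Since $\prod_{k\ge2}(1-k^{-2})>0$, there are infinitely many $k$ with $\|E_{k+1}-E_k\|\ge k^{-2}\|E_k\|$. For these $k$, (3) and Lemma 2(i) give
$$\lambda_{\max}(X_{k+1})\ge c\,2^kk^{-4}\|E_k\|^2\ge\frac{c\,2^kk^{-2d-7}}{\lambda_{\min}(X_{k+1})}.\qquad\blacksquare$$

## C The proof of Theorems 2 and 3

### C.1 Lower bounds

**Lemma 3.** *Fix an algorithm and a predictor. For almost every system satisfying the hypothesis of Lemma 1, almost surely*
$$\Pi_T\ge\frac{\log\det G_T}{\log T}-o(1)\qquad\text{along }T=2^k.$$

Theorem 3(i) follows from Lemma 3, Theorem 1(a) and the monotonicity of $\mathcal E_T$.

For Theorem 3(ii), consider the times in Theorem 1(c). If $d=1$, then $G_T\ge T^{1/2-o(1)}$ at these times. If $d\ge2$, then $\det G_T\ge T^{1-o(1)}$, because the remaining eigenvalues are at least one. Lemma 3 gives the claim in both cases.

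For Theorem 2(i) with $d\le n$, Lemma 3 and Theorem 1(b) give
$$\liminf_{m\to\infty}\frac1{\log m}\sum_{k=1}^m\frac{\Pi_{2^k}}k\ge d\Lambda(\gamma)\quad\text{a.s.}$$
Since $\Pi_T\ge-n$, Fatou's lemma gives the same bound for the averages of $\mathbb E\Pi_{2^k}$, and hence for $\limsup\mathbb E\Pi_T$. For $\gamma=1/2$ and arbitrary $d$, apply Fatou's lemma to Theorem 3(i).

### C.2 Upper bounds

Events indexed by $t$ hold *with overwhelming probability* (w.o.p.) if their failure probabilities are $O(t^{-p})$ for every $p$. Such events almost surely hold for all large $t$.

The next two lemmas concern Algorithm 1 under Assumption 1, with $\nu_t\ge\log^3t/t$ for large $t$. For the sparse schedule, all probability bounds are uniform in $\xi$. Put $\underline\nu_t=\min_{t/2\le r<t}\nu_r$.

**Lemma 4.**

*(i) The variable $\max_{r\le t}(\|z_r\|+\|w_r\|)$ is at most $C\log t$ w.o.p., and its $p$th moment is $O(\log^pt)$ for every $p$.*

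*(ii) W.o.p., $\lambda_{\min}(V_t)\ge ct\underline\nu_t$ and $\|\tilde K_{t+1}-K\|^2\le C\log^2t/(t\underline\nu_t)$.*

*(iii) There is $c_1>0$ such that, w.o.p., $\max_{t/4\le r\le t}\|F_r-K\|\le c_1$ implies $\hat K_t=F_t$.*

**Lemma 5.** *Suppose $\log\det G_T/\log T\le Y_T+o(1)$ almost surely, where the $Y_T$ are uniformly bounded. Then $\Pi_T\le Y_T+o(1)$ almost surely, and $\mathbb E\Pi_T\le\mathbb EY_T+o(1)$.*

**Regret of the stepwise and sparse schedules.** Both schedules satisfy
$$\|F_t-K\|^2\le Ct^{\gamma-1}\log^2t\quad\text{w.o.p.}\tag{5}$$
For the stepwise schedule this is Lemma 4(ii). For the sparse schedule, that lemma gives $\|F_{t_k}-K\|^2\le Ct_k^{-\gamma}\log^2t_k$. If $t_k\le t<t_{k+1}$, then $t\le t_k^q$. So $t_k^{-\gamma}\le t^{\gamma-1}$, and a probability that is overwhelming in $t_k$ is overwhelming in $t$.

By (5) and Lemma 4, w.o.p. $\hat K_t=F_t$ and $\|v_t\|^2\le Ct^{\gamma-1}\log^4t$. The moment bounds in Lemma 4(i) control the exceptional events. Hence $D_T=\tilde O(T^\gamma)$ both almost surely and in expectation, and (4) gives the regret claims.

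**Prediction with the stepwise schedule.** Taking $F=K$ in (2) gives $\|G_T\|=\tilde O(T^\gamma)$, so Lemma 5 applies with $Y_T=\gamma d$. Conversely, $\lambda_{\min}(G_T)\ge\lambda_{\min}(V_T)\ge cT^\gamma$. By Lemma 3, $\Pi_T\to\gamma d$ almost surely for almost every system satisfying Assumption 1.

**Prediction with the sparse schedule.** Let $k$ be the largest index with $t_k\le4T$, and take $F=F_{t_k}$ in (2). The times $t<t_k$ contribute at most
$$2D_{t_k}+2\|F-K\|^2\sum_{t<t_k}\|x_t\|^2=\tilde O(t_k^\gamma).$$
For large $T$ and $t_k\le t<T$, we have $u_t-Fx_t=\eta_t$ and $\nu_t=t^{-\gamma}$. These times contribute $\tilde O(T^{1-\gamma})=\tilde O(t_k^\gamma)$. Thus $\|G_T\|=\tilde O(t_k^\gamma)$.

Let $\phi_T$ be the fractional part of $\log_q\log(4T)-\xi$. Then $q^{k+\xi}=q^{-\phi_T}\log(4T)$, so Lemma 5 applies with $Y_T=\gamma d\,q^{-\phi_T}$. Since $\phi_T$ is uniform on $[0,1)$,
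$$\mathbb EY_T=\gamma d\,\frac{1-1/q}{\log q}=d\Lambda(\gamma).$$
Also $\liminf Y_T=\gamma d/q=(1-\gamma)d$ for every $\xi$.

**The rowwise schedule.** Lemma 4(ii) gives $\tilde K_t\to K$ almost surely. Every row is updated infinitely often, so $F_t\to K$. By Lemma 4(iii), $\hat K_t=F_t$ eventually.

By (1), $L$ contracts the norm $\|P^{1/2}x\|$. The matrices $A+BF_t$ therefore contract it uniformly for large $t$, which gives
$$\sum_{t<T}\|x_t\|^2\le C+C\sum_{t<T}\|B\eta_t+\varepsilon_t\|^2=O(T).$$
It follows that $D_T=o(T)$. By (4), the algorithm is self-optimizing.

For $t_k\le T<t_{k+1}$, take $F=F_{t_k}$ in (2). If $i\not\equiv k\pmod d$, then row $i$ of the gain is constant on $[t_{k-1},T]$. Hence
$$(G_T)_{ii}\le Ct_{k-1}\log^2T+\sum_{t<T}\|\eta_t\|^2=T^{o(1)},$$
because $t_{k-1}=t_k^{1/k}$. The remaining diagonal entry is $\tilde O(T)$. By Hadamard's inequality, Lemma 5 applies with $Y_T=1$. ∎

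### C.3 The example in Remark 2

Choose $\beta\in(1-\gamma,\Lambda(\gamma))$ and put $q=\beta/(1-\gamma)$. Take $\nu_t=t^{\beta-1}$ and update every row at the times $\lceil\exp(q^k)\rceil$. Since $\beta/q=1-\gamma$, the proof of (5) applies, and the regret exponent is $\gamma$.

On $[T^\beta,T]$, the matrices $F_t-F_T$ take at most $m=2+\log_q(1/\beta)$ values. Their columns span at most $mn$ dimensions. Take $F=F_T$ in (2). For unit $y$ orthogonal to this span we get $y^\top G_Ty=\tilde O(T^\beta)$, and in all directions we get $\tilde O(T)$.

Hadamard's inequality and Lemma 5 give $\limsup\mathbb E\Pi_T\le\beta d+mn$. This is less than $d\Lambda(\gamma)$ for large $d$. ∎

## D The proof of Proposition 1

We associate weighted intervals with each increment of the sequence. Their total length bounds the log-determinant from below, and on average they cover the positive half-line $d$ times. Comparing these two facts gives the logarithmic mean.

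**Normalization.** Put $\tau_j=j\log2$, $\Delta_0=X_0$ and $\Delta_j=X_j-X_{j-1}$. For $s\ge0$ define
$$M(s)=\sum_{j\ge0}e^{-\max(s,\tau_j)}\Delta_j .$$
This function is nonincreasing, and $M(\tau_k)=\frac12\sum_{j\ge k}2^{-j}X_j$.

Fix $\epsilon>0$ with $g=\gamma+3\epsilon<1$. After replacing $X_k$ by $C2^{2\epsilon k}X_k$ for a large $C$, we have
$$M(s)\succeq e^{-(1/2-\epsilon)s}I\quad(s\ge0),\qquad X_j\preceq Ce^{g\tau_j}I.\tag{6}$$
The replacement increases the limit inferior in the proposition by $2\epsilon d$. It therefore suffices to prove the bound $d\Lambda(g)$ under (6), and then let $\epsilon\downarrow0$.

**The intervals.** Define
$$\ell_j(s)=e^{-\tau_j}\operatorname{Tr}[M(s)^{-1}\Delta_j]\quad(0\le s\le\tau_j),\qquad \ell_j(s)=0\quad(s<0).$$
Each $\ell_j$ is nondecreasing, so it is the distribution function of a finite measure $\pi_j$ on $[0,\tau_j]$. The definition of $M$ gives $\sum_{j:\tau_j\ge s}\ell_j(s)\le d$. Put
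$$\mathcal I_{j,r}=[r/2,\ \tau_j-r/2],\qquad \omega_j=\int|\mathcal I_{j,r}|\,\pi_j(dr)=\int_0^{\tau_j}\ell_j(s)\,ds .$$

**Step 1: total length.** Let $N_k(s)=\sum_{j\le k}e^{s-\max(s,\tau_j)}\Delta_j$. Since $N_k(s)\preceq e^sM(s)$, for almost every $s$,
$$\frac d{ds}\log\det N_k(s)=\sum_{j\le k:\,\tau_j>s}e^{s-\tau_j}\operatorname{Tr}[N_k(s)^{-1}\Delta_j]\ge\sum_{j\le k:\,\tau_j>s}\ell_j(s).$$
We have $N_k(0)\succeq I$ and $N_k(\tau_k)=X_k$. Integrating gives
$$\log\det X_k\ge\sum_{j\le k}\omega_j.\tag{7}$$

**Step 2: covering.** Fix $a>0$ and let
$$f(s)=\log\det(e^sM(s)+e^aI)-\log\det(e^sM(s)).$$
Then $f(0)\ge d\cdot a-C$, and $f(s)\to0$ as $s\to\infty$ by (6). Differentiating as in Step 1 and integrating gives
$$d\cdot a-C\le\sum_j\int_0^{\tau_j}\Big(\ell_j(s)-e^{-\tau_j}\operatorname{Tr}\big[(M(s)+e^{a-s}I)^{-1}\Delta_j\big]\Big)ds.\tag{8}$$

Put $s^*=\min\{s,2(s-a)\}$. If $s\ge a$, then $0\le s-a\le s^*\le s$ and $e^{a-s}\le e^{-s^*/2}$. By (6),
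$$M(s)+e^{a-s}I\preceq(1+e^{-\epsilon s^*})M(s^*).$$
For $s\ge a$, the subtracted term in (8) is therefore at least $(1-e^{-\epsilon(s-a)})\ell_j(s^*)$. For $s<a$ it is at least $\ell_j(s^*)=0$. Replacing it by $\ell_j(s^*)$ costs at most $d\int_a^\infty e^{-\epsilon(s-a)}ds=d/\epsilon$ in total.

Next, $\ell_j(s)-\ell_j(s^*)=\pi_j((s^*,s])$, and $s^*<r\le s$ is equivalent to $r\le s<a+r/2$. Fubini's theorem and the substitution $x=s-r/2$ give
$$d\cdot a-C\le\sum_j\int\big|\mathcal I_{j,r}\cap[0,a]\big|\,\pi_j(dr),\tag{9}$$
with $C$ independent of $a$.

**Step 3: removing long intervals.** By (6),
$$\pi_j\big([0,2(1-g)\tau_j]\big)=\ell_j\big(2(1-g)\tau_j\big)\le Ce^{-2\epsilon(1-g)\tau_j}.$$
Since $|\mathcal I_{j,r}|\le\tau_j$, these values of $r$ contribute a bounded amount to (9). We discard them and enlarge $C$. Every remaining interval lies in $[(1-g)\tau_j,g\tau_j]$ and has the same midpoint $\tau_j/2$.

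By convexity, the mean of $1/x$ over an interval with fixed midpoint increases with its length. Therefore
$$\int_0^\infty\frac{|\mathcal I_{j,r}\cap[0,a]|}{a^2}\,da=\int_{\mathcal I_{j,r}}\frac{dx}x\le|\mathcal I_{j,r}|\,\frac{\log(g/(1-g))}{(2g-1)\tau_j}=\frac{|\mathcal I_{j,r}|}{\Lambda(g)\tau_j}.$$

**Step 4: comparison.** Multiply (9) by $a^{-2}$ and integrate over $1\le a\le(1-g)\tau_m$. The remaining intervals with $j>m$ contribute nothing, so
$$\sum_{j=1}^m\frac{\omega_j}{\tau_j}\ge d\Lambda(g)\log m-C.$$
By (6) and (7), $\sum_{j\le m}\omega_j=O(m)$. Using (7) once more,
$$\sum_{k=1}^m\frac{\log_2\det X_k}{k^2}\ge\frac1{\log2}\sum_{j=1}^m\omega_j\Big(\frac1j-\frac1{m+1}\Big)\ge d\Lambda(g)\log m-C.\qquad\blacksquare$$

## E The proof of lemmas

### E.1 The proof of Lemma 1

Suppose first that the regret hypothesis holds almost surely. The average cost is then bounded, so $\sum_{t\le T}\|z_t\|^2=O(T)$. Hence some $T'\in[T,2T]$ has $\|x_{T'+1}\|^2=O(1)$. Applying (4) at $T'$ gives $D_T=o(T)$ or $D_T\le T^{\gamma+o(1)}$, according to the hypothesis.

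If the hypothesis holds in expectation, choose $T'$ with $\mathbb E\|x_{T'+1}\|^2=O(1)$ instead. This gives $\mathbb E(D_T-D_1)\le T^{\gamma+o(1)}$. Markov's inequality, the Borel–Cantelli lemma along powers of two, and monotonicity give $D_T\le T^{\gamma+o(1)}$ almost surely.

Let $x_t^*$ be the trajectory of $U^*$. Then $x_{t+1}-x_{t+1}^*=L(x_t-x_t^*)+Bv_t$, so $\sum_{t<T}\|x_t-x_t^*\|^2=O(D_T)=o(T)$. By the ergodic theorem,
$$S_T/T\to\sigma^2\sum_{p\ge0}L^p(L^p)^\top\succ0.$$
Finally, (2) with $F=K$ gives $\|G_T\|+T\|\bar K_T-K\|^2=O(1+D_T)$. ∎

### E.2 The proof of Lemma 2

**Sensitivity of the gain.** Differentiate (1) in the direction $\dot\theta=he^\top[-K,I]$, where $h\in\mathbb R^n$ and $e\in\mathbb R^d$. Here $\dot L=B\dot K$. The terms with $\dot K$ cancel in the first equation, leaving $\dot P=L^\top\dot PL$, so $\dot P=0$. The second equation then gives the formula of Simchowitz and Foster (2020),
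$$\dot K=-W^{-1}eh^\top PL.\tag{10}$$
Since $A=(I+BR^{-1}B^\top P)L$, the matrix $PL$ is invertible whenever $A$ is.

Fix a stabilizable $\theta_0$ whose $A$ block is invertible, and let $W_0=W(\theta_0)$. For a unit vector $e$, define
$$\mathcal Y_e=\big\{y:\ \|y\|=1,\ \ |y^\top e|\,|y^\top W_0^{-1}e|\ge\lambda_{\min}(W_0^{-1})/d\big\}.$$
Both factors are bounded below on $\mathcal Y_e$, and $e\in\mathcal Y_e$. For any orthonormal basis $(e_i)$, the sets $\mathcal Y_{e_i}$ cover the unit sphere, because $\sum_i(y^\top e_i)(e_i^\top W_0^{-1}y)=y^\top W_0^{-1}y$.

By (10) and continuity of the derivative, there are $\epsilon_0>0$ and a ball $O$ around $\theta_0$ with the following properties. The map $K$ is Lipschitz on $O$ and stays within $\epsilon_0/2$ of $K(\theta_0)$. Moreover,
$$\|y^\top(K(\theta)-K(\theta'))\|\ge c\|h\|\tag{11}$$
whenever $\theta,\theta'\in O$, $\theta-\theta'=he^\top[-F,I]$, $\|F-K(\theta_0)\|\le\epsilon_0$ and $y\in\mathcal Y_e$. Countably many such balls cover almost every system, so it suffices to treat one.

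**A slice of the posterior.** Work in the Bayesian model with $T=2^k$. Condition on $\mathcal F_T$, and suppose $\|\bar K_T-K(\theta_0)\|\le\epsilon_0$.

Let $(\lambda,e)$ be an eigenpair of $G_T$ with $\|e\|=1$, and put $p=[-\bar K_T,I]^\top e$. Then $p^\top V_Tp=\lambda$. The vector $h=\lambda^{-1/2}(\theta-\hat\theta_T)V_Tp$ has law $\mathcal N(0,\sigma^2I_n)$. It is independent of $\theta^\perp=\theta-\lambda^{-1/2}hp^\top$, on which we also condition. Define
$$\mathcal H=\{h:\|h\|\le k,\ \theta^\perp+\lambda^{-1/2}hp^\top\in O\},\qquad \Psi(h)=\lambda^{1/2}\big(K(\theta^\perp+\lambda^{-1/2}hp^\top)-\bar K_T\big).$$
The map $\Psi$ is $C$-Lipschitz on $\mathcal H$.

Let $\mathcal Y'=\{y/(y^\top e):y\in\mathcal Y_e\}$. This set lies in an affine hyperplane, and its elements have norms in $[1,C]$. Put $\delta=k^{-d-1}$. By (11), for each fixed $y\in\mathcal Y'$ and each constant $C'$, the set $\{h\in\mathcal H:\|y^\top\Psi(h)\|\le C'\delta\}$ has diameter $O(\delta)$. Hence
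$$\mathbb P\big(h\in\mathcal H,\ \|y^\top\Psi(h)\|\le C'\delta\big)\le C\delta^n.\tag{12}$$

**Part (i).** Take $\lambda=\lambda_{\min}(G_T)$ and $y=e$. Both (12) and $\mathbb P(\|h\|>k)$ are summable in $k$. By the Borel–Cantelli lemma, almost surely on $\{\theta\in O,\ \bar K_T\to K\}$ we eventually have $\lambda\|E_k\|^2\ge\delta^2$.

**Part (ii).** Call $y\in\mathcal Y'$ a *witness* if $\|y^\top\Psi(h)\|\le\delta$ for some $h\in\mathcal H$. If $\mathcal H$ is nonempty, fix $h_0\in\mathcal H$ and define the norm
$$\|y\|_*=\|y^\top\Psi(h_0)\|+k\|y\|.$$
The Lipschitz bound has two consequences. First, $\|y^\top\Psi(h)\|\le C\|y\|_*$ for all $y\in\mathbb R^d$ and $h\in\mathcal H$. Second, every witness has $\|y\|_*\le Ck$.

The witnesses lie in an affine space of dimension $d-1$. They therefore have a $\delta$-net in this norm consisting of at most $(Ck/\delta)^{d-1}$ witnesses. If $\|y^\top\Psi(h)\|\le\delta$ for some $y\in\mathcal Y'$, then some net point satisfies the same inequality with $C'\delta$. By (12) and $d\le n$, this event has probability at most
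$$Ck^{d-1}\delta^{n-d+1}\le Ck^{-2}.$$

Apply the Borel–Cantelli lemma to all the pairs $(\lambda_i,e_i)$ of an orthonormal eigenbasis. For large $k$, any unit vector $y$ lies in some $\mathcal Y_{e_i}$ and satisfies
$$\lambda_i\|y^\top E_k\|^2\ge c\delta^2,\qquad y^\top X_ky\ge c\lambda_i.$$
Multiplying these inequalities proves the claim. ∎

### E.3 The proof of Lemma 3

Work in the Bayesian model, and let $\varphi$ be the $\mathcal N(0,\sigma^2I_n)$ density. Put
$$p_T=\prod_{t<T}\varphi(x_{t+1}-\theta z_t),\qquad q_T=\prod_{t<T}\varphi(x_{t+1}-\hat y_t),$$
and let $\bar p_T$ be the integral of $p_T$ against the prior. The ratio $p_T/\bar p_T$ equals the posterior density divided by the prior density. Hence
$$2\sigma^2\log(p_T/\bar p_T)=n\sigma^2\log\det V_T-\chi_T+\|\theta\|_F^2 .$$

The variable $\chi_T/\sigma^2$ is chi-squared with $n(n+d)$ degrees of freedom, and $\mathbb E[q_T/\bar p_T]=1$. Along $T=2^k$, the Borel–Cantelli lemma therefore bounds both $\chi_T$ and $\log(q_T/\bar p_T)$ above by $O(\log k)$. By (F1), for every $\epsilon>0$,
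$$2\sigma^2\log(p_T/q_T)=\mathcal E_T+2\sum_{t<T}\varepsilon_t^\top(\theta z_t-\hat y_t)\le(1+\epsilon)\mathcal E_T+O(1).$$
Combining these bounds gives $(1+\epsilon)\mathcal E_T\ge n\sigma^2\log\det V_T-O(\log k)$.

By Lemma 1, $\log\det V_T=n\log T+\log\det G_T+O(1)=O(\log T)$. Letting $\epsilon\downarrow0$ finishes the proof. ∎

### E.4 The proof of Lemma 4

**Part (i).** Let $Z_t=\max_{r\le t}(\|\varepsilon_r\|+\|w_r\|)$. Gaussian tail bounds give $Z_t\le\log^{2/3}t$ w.o.p. and $\mathbb EZ_t^p=O(\log^pt)$.

All gains used by the algorithm are bounded. At the last time before $r\le t$ at which a gain other than $K_0$ was applied, the state had norm at most $\log(t+2)$. After that step, the closed-loop matrix is the stable matrix $A+BK_0$. If there is no such time, this matrix acts from the start. In both cases $\|z_r\|\le C(\log(t+2)+Z_t)$.

**Part (ii).** Fix a unit vector $a=(a_1,a_2)\in\mathbb R^{n}\times\mathbb R^d$. Condition on $\xi,z_0,\dots,z_{r-1}$, which determine $F_r$. Then $a^\top z_r$ equals one of the two variables
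$$(a_1+F^\top a_2)^\top x_r+\sqrt{\nu_r}\,a_2^\top w_r,\qquad F\in\{K_0,F_r\}.$$
Each is conditionally Gaussian with variance $\sigma^2\|a_1+F^\top a_2\|^2+\nu_r\|a_2\|^2\ge c\nu_r$. By a union bound, $(a^\top z_r)^2\ge c'\nu_r$ with conditional probability at least $1/2$.

By Azuma's inequality, this occurs for at least $t/8$ indices in $[t/2,t)$, except with probability $e^{-ct}$. Take a union bound over a $t^{-2}$-net of the sphere, which has polynomial size. Since $\|V_t\|\le Ct\log^2t$ w.o.p., we obtain $\lambda_{\min}(V_t)\ge ct\underline\nu_t$ w.o.p.

Next, $(\hat\theta_t-\theta)V_t=\sum_{r<t}\varepsilon_rz_r^\top-\theta$. Applying (F2) with $\delta=e^{-\log^2t}$ gives $\chi_t\le C\log^2t$ w.o.p. Thus
$$\|\hat\theta_t-\theta\|^2\le C\log^2t/(t\underline\nu_t)\le C/\log t.$$
Smoothness of $K$ and the inequality $C_K>\|K\|$ give the bound on $\tilde K_{t+1}$.

**Part (iii).** Choose $c_1$ so that $A+BF$ contracts the norm $\|P^{1/2}x\|$ uniformly over $\|F-K\|\le c_1$. A violation of the check at time $r$ enforces $K_0$ throughout $[r,2r]$. Hence $[t/4,t]$ meets at most four maximal periods in which $K_0$ is enforced.

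Under the hypothesis, any product of $m$ consecutive closed-loop matrices in this window therefore has norm at most $C\rho^m$, for a fixed $\rho<1$. W.o.p., every $r\in[t/2,t]$ then satisfies
$$\|x_r\|\le C\rho^{t/4}\log t+CZ_t<\log(r+2).$$
So $\hat K_t=F_t$. ∎

### E.5 The proof of Lemma 5

Put $e_t=\hat y_t-\theta z_t$ and $\kappa_t=z_t^\top V_t^{-1}z_t$. The Sherman–Morrison formula gives
$$\chi_{t+1}=\chi_t+\frac{-\|e_t\|^2+2\varepsilon_t^\top e_t+\kappa_t\|\varepsilon_t\|^2}{1+\kappa_t},\qquad \chi_0=\|\theta\|_F^2.\tag{13}$$
Also
$$\sum_{t<T}\frac{\kappa_t}{1+\kappa_t}\le\sum_{t<T}\log(1+\kappa_t)=\log\det V_T.$$
By Lemma 4, w.o.p. $\kappa_t\le C/\log t$ and $\log\det V_T=O(\log T)$.

Sum (13) and use $\chi_T\ge0$. Applying (F1) to the martingale differences $\varepsilon_t$ and $\|\varepsilon_t\|^2-n\sigma^2$ gives
$$\mathcal E_T\le n\sigma^2\log\det V_T+o(\log T)\quad\text{a.s.}$$
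Since $\log\det S_T\le(n+o(1))\log T$, the almost sure claim follows.

For the expectation, Lemma 4(i) shows that the moments of $e_t$ grow at most polynomially in $t$. By the Cauchy–Schwarz inequality, $\sum_t\mathbb E[\|e_t\|^2;\kappa_t>\epsilon]<\infty$ for every $\epsilon>0$. Taking expectations in (13) therefore gives
$$\mathbb E\mathcal E_T\le(1+\epsilon)\,n\sigma^2\,\mathbb E\log\det V_T+O(1).$$
The variables $\log\det V_T/\log T$ are bounded in $L^2$ by Lemma 4(i), and are almost surely at most $n+Y_T+o(1)$. Their expectations are thus at most $n+\mathbb EY_T+o(1)$. Letting $\epsilon\downarrow0$ completes the proof. ∎
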